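\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\im}{Im}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{An Optimal Dimension-Free Quadrature Rule\\ from Iterated Stein Control Variates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Control variates can make Monte Carlo integration converge faster than $n^{-1/2}$, but the known guarantees fade as the dimension $d$ grows: with $m$ control variates, the residual variance typically decays like $m^{-s/d}$. We remove the dimension from both the rate and the constants. The control variates are the first $m$ iterates of the Stein operator applied to the integrand, and their coefficients are explicit. The target need not be log-concave or normalized. If it has spectral gap $\lambda$, and if its score and the integrand are analytic with radius $a$, then any adaptive importance sampler with weights bounded by $c$ attains the error $\sqrt{c/n}\,m^{-\gamma}$, where $\gamma=2a\sqrt{\lambda}/\pi$. We also prove a matching lower bound. Uniformly in the dimension, no way of post-processing the particles with derivatives of the same order does better, up to a constant factor. A randomized evaluation keeps the cost per particle within a dimension-free multiple of the cost of evaluating the target and the integrand. The results cover Bayesian logistic regression with as many parameters as observations.
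\end{abstract}

\section{Introduction}

Good particles are expensive in high dimension, so it matters how much can be extracted from each of them. The zero-variance principle \cite{AC99,MSI13} says that the Stein operator of the target provides a control variate that removes all the variance. Finding it, however, means solving an elliptic equation in $d$ variables, and the available approximations inherit the curse of dimensionality. This paper determines how much variance reduction is possible \emph{uniformly in the dimension} and gives an explicit rule that attains it.

\textbf{The sequential framework.}
The goal is to compute $\E_f[g]=\int gf$, where the density $f\propto e^{-V}$ on $\reals^d$ is known up to a constant. In adaptive importance sampling (AIS), particle $X_i$ is drawn from a density $q_{i-1}$ that depends on the past, and receives the weight $w_i=f(X_i)/q_{i-1}(X_i)$. Leluc, Portier, Zhuman and Segers \cite{LPZS22} showed how to add $m$ control variates to any such sampler after the fact, by weighted least squares. Their AISCV estimate has error of order $\tau/\sqrt n$, where $\tau$ measures the part of the integrand that the control variates fail to explain. This leaves open how small $\tau$ can be made when $d$ is large.

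\textbf{Control variates and the dimension.}
For integrands of smoothness $s$, the residual variance quoted in \cite{LPZS22,PS19} is $m^{-s/d}$. The gain of kernel control functionals also has an exponent proportional to $1/d$ \cite{OGC17,OCBG19}. Under strongly log-concave measures, polynomial approximation has a dimension-free rate in the degree $Q$ \cite{Bizeul}, but there are $\binom{d+Q}{d}$ coefficients, and least squares needs at least as many particles. Sparse regression helps when few coefficients matter \cite{LPS21,SOMD23}. The obstacle is not specific to polynomials: a family chosen without looking at the integrand needs $m\ge d/2$ elements just to halve the variance of every coordinate of a standard Gaussian vector. See \cite{LMO26} for a survey of Stein methods and \cite{HP26} for the joint choice of a sampler and of control variate coefficients.

\textbf{Iterated Stein estimate.}
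Let $\cL=\Delta-\nabla V^\top\nabla$ be the Stein operator. We use the control variates
\[
h_1=\cL g,\qquad h_2=\cL^2g,\qquad\dots,\qquad h_m=\cL^mg .
\]
The resulting estimate has three features: (a) its coefficients are given by a formula, so nothing is fitted and $n$ may be smaller than $m$; (b) it is a quadrature rule in the derivatives of $g$, with weights that do not depend on $g$; and (c) it is a \emph{post-hoc} scheme for any AIS algorithm and does not use the normalizing constant.

\textbf{Main results.}
Suppose that $f$ has spectral gap $\lambda$, that $\nabla V$ and $g$ are analytic with radius $a$ in the sense of Assumption~\ref{as:analytic}, and that $w_i\le c$. Put
\begin{equation}\label{eq:gamma}
\gamma=\frac{2a\sqrt\lambda}{\pi}.
\end{equation}
Theorem~\ref{th:upper} bounds the residual standard deviation by a constant times $m^{-\gamma}$, with no dependence on $d$. Theorem~\ref{th:minimax} shows that the minimax error, over all post-hoc schemes that use derivatives of the integrand up to order $r$, is of exact order
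\[
\sqrt{c/n}\;(r+1)^{-\gamma}.
\]
Thus no scheme of bounded order beats the Monte Carlo rate uniformly in $d$, and iterating the Stein operator makes optimal use of higher orders. Theorem~\ref{th:balls} explains the exponent and needs no smoothness of $g$. Seeing the integrand within distance $T$ of each particle reduces the error by a factor of order $e^{-T\sqrt\lambda}$, and in general no adaptive algorithm gains more.

\textbf{Related ideas.}
Applying a Markov generator to a test function is a classical source of control variates \cite{AC99,DK12}, and Lanczos steps are used to lower the variance in quantum Monte Carlo \cite{Sorella01}. Our bound on $\cL^jg$ is a form of Nelson's analytic domination \cite{Nelson59} that loses neither a dimensional factor nor any of the radius. The link between such factorial bounds and Krylov spaces is familiar in many-body physics \cite{Parker19}. The coefficients come from the conformal map between a disc and a strip, which is also the tool of \cite{BK25} for approximation under exponential weights. That analytic continuation along a strip has only logarithmic reach is discussed in \cite{Trefethen20}. Localizing functions of an operator through the wave equation goes back to \cite{CGT82}, and the lower bounds follow Bakhvalov's method of random integrands \cite{Bakhvalov59}. To our knowledge, the dimension-free rate and the minimax results are new.

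\textbf{Outline.}
Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:estimate} defines the estimate. The theorems are stated in Section~\ref{sec:theory}. Section~\ref{sec:practical} treats the cost and gives Bayesian examples, and Section~\ref{sec:discussion} discusses limitations. The proofs are in the appendices.

\section{Preliminaries on Monte Carlo integration}\label{sec:prelim}

Throughout, $f\propto e^{-V}$ is a probability density with $V\in C^\infty(\reals^d)$. We write $\nabla^ku$ for the array of all $d^k$ partial derivatives of order $k$ of $u$. The Euclidean norm of an array is $|\cdot|$. For a scalar or array-valued function, $\|u\|=\E_f[|u|^2]^{1/2}$.

\textbf{Adaptive importance sampling.}
We use the framework of \cite{LPZS22}.

\begin{definition}[Policy]
Let $(X_i)_{i\ge1}$ be adapted to a filtration $(\mathcal F_i)_{i\ge0}$. A sequence of $\mathcal F_i$-measurable densities $q_i$ is its policy if the conditional density of $X_i$ given $\mathcal F_{i-1}$ is $q_{i-1}$.
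\end{definition}

With $w_i=f(X_i)/q_{i-1}(X_i)$, the AIS estimate is $I_n(g)=\sum_{i\le n}w_ig(X_i)/\sum_{i\le n}w_i$.

\textbf{Stein operator.}
We recall three standard facts \cite[Chapters 1, 3 and 4]{BGL14}. First, $-\cL$ is essentially self-adjoint and nonnegative on $C_c^\infty(\reals^d)\subset L^2(f)$, and the kernel of its closure consists of the constants. Second, the Poincar\'e inequality
\begin{equation}\label{eq:poincare}
\lambda\Var_f(u)\le\|\nabla u\|^2,\qquad u\in C_c^\infty(\reals^d),
\end{equation}
holds if and only if the spectrum of $-\cL$ avoids $(0,\lambda)$. It passes to product measures with the same $\lambda$. Third, Bochner's identity reads
\begin{equation}\label{eq:bochner}
\|\cL u\|^2=\|\nabla^2u\|^2+\E_f[\nabla u^\top\nabla^2V\,\nabla u],\qquad u\in C_c^\infty(\reals^d).
\end{equation}
The two terms $\Delta u$ and $\nabla V^\top\nabla u$ may each be of order $\sqrt d$. Identity \eqref{eq:bochner} shows that their difference is not, and this cancellation is the source of all our dimension-free bounds.

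\section{Iterating the Stein operator}\label{sec:estimate}

\textbf{Coefficients.}
The Mittag-Leffler polynomials \cite{Bateman40} are defined by
\begin{equation}\label{eq:ML}
\Big(\frac{1+s}{1-s}\Big)^y=\sum_{k\ge0}M_k(y)s^k,\qquad |s|<1.
\end{equation}
Equivalently, $M_0=1$, $M_1=2y$ and $(k+1)M_{k+1}=2yM_k+(k-1)M_{k-1}$. Each $M_{2j}$ is even, so the formula
\begin{equation}\label{eq:F}
F_m(y^2)=\sum_{j=0}^m\Big(1-\frac j{m+1}\Big)M_{2j}(y)
\end{equation}
defines a polynomial $F_m$ of degree $m$.

\textbf{The estimate.}
Given $a,\lambda>0$ and $\gamma$ as in \eqref{eq:gamma}, define $g_m$ and the numbers $\beta_1,\dots,\beta_m$ by
\begin{equation}\label{eq:gm}
g_m=\frac{F_m\big(\gamma^2+(2a/\pi)^2\cL\big)}{F_m(\gamma^2)}\,g=g-\sum_{j=1}^m\beta_jh_j,\qquad h_j=\cL^jg .
\end{equation}
The $\beta_j$ depend only on $(m,a,\lambda)$. The proposed estimate is $I_n(g_m)$.

\begin{algorithm}[h]
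\caption{Iterated Stein control variates, \emph{post-hoc} scheme}\label{alg}
\begin{algorithmic}[1]
\Require integrand $g$, potential $V$, particles and weights $(X_i,w_i)_{i=1}^n$, parameters $m,a,\lambda$
\State Compute $\beta_1,\dots,\beta_m$ from \eqref{eq:F} and \eqref{eq:gm}
\State Evaluate $h_j(X_i)$ for $j\le m$ and $i\le n$ by automatic differentiation
\State\Return $\sum_iw_i\big(g(X_i)-\sum_j\beta_jh_j(X_i)\big)\big/\sum_iw_i$
\end{algorithmic}
\end{algorithm}

\textbf{Quadrature rule.}
The map $g\mapsto g_m$ is a linear differential operator of order at most $2m$. Hence
\[
I_n(g_m)=\sum_{i=1}^n\sum_{k=0}^{2m}\langle v_{i,k},\nabla^kg(X_i)\rangle,
\]
where the array $v_{i,k}$ is determined by the normalized weight of $X_i$ and by the derivatives of $V$ at $X_i$.

\section{Theoretical properties of the estimate}\label{sec:theory}

We need three conditions. The first allows targets that are not log-concave.

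\begin{assumption}[Spectral gap]\label{as:gap}
The target satisfies \eqref{eq:poincare} with constant $\lambda>0$.
\end{assumption}

The second concerns smoothness. For $j\ge2$, put
\[
K_j=\sup_{x\in\reals^d}\ \sup_{|v|=1}\big|\nabla^{j-1}(v^\top\nabla V)(x)\big| .
\]
In particular, $K_2$ is the Lipschitz constant of the score. Section~\ref{sec:bayes} bounds these quantities, independently of $d$, in common models.

\begin{assumption}[Analyticity]\label{as:analytic}
For some $a>0$ and $K<\infty$, we have $\sum_{j\ge2}K_ja^j/j!\le K$. The integrand is smooth and
\[
\|g\|_a:=\Var_f(g)^{1/2}+\sum_{k\ge1}\frac{a^k}{k!}\|\nabla^kg\|<\infty .
\]
\end{assumption}

The third is the condition on the policy used in \cite{LPZS22}.

\begin{assumption}[Dominated measures]\label{as:policy}
There is $c\ge1$ such that $f\le c\,q_i$ for all $i\ge0$.
\end{assumption}

\begin{theorem}[Dimension-free variance reduction]\label{th:upper}
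Under Assumptions~\ref{as:gap} and~\ref{as:analytic}, each $h_j$ belongs to $L^2(f)$ and has mean zero. For every $m\ge0$,
\[
\Var_f(g_m)^{1/2}\le\tau_m:=\frac{e^{K+1/4}\|g\|_a}{F_m(\gamma^2)}\le C_\gamma\,e^K\|g\|_a\,(m+1)^{-\gamma},
\]
where $C_\gamma$ depends only on $\gamma$. If Assumption~\ref{as:policy} also holds, then for $\delta\in(0,1)$ and $n\ge8c\log(2/\delta)$, with probability at least $1-\delta$,
\[
\big|I_n(g_m)-\E_f[g]\big|\le\tau_m\sqrt{\frac{8c}{n\delta}} .
\]
\end{theorem}

\begin{remark}[One particle]
The required sample size does not grow with $m$. Moreover, if $X$ is a single draw from any density bounded by $c'f$, then $\E[(g_m(X)-\E_f[g])^2]\le c'\tau_m^2$. One such particle therefore gives the integral to any prescribed accuracy, from a number of control variates that does not depend on $d$.
\end{remark}

The estimate treats the particles separately and learns nothing from them. The next result shows that this loses only a constant factor.

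\begin{definition}[Minimax error]
A post-hoc scheme of order $r$ is any measurable, possibly randomized, function of the whole density $f$, the sampling densities, the particles, and the arrays $\nabla^kg(X_i)$ for $0\le k\le r$ and $i\le n$. Fix $(a,\lambda,K,c)$. Let $e(n,r)$ be the infimum of the $\epsilon>0$ for which some scheme $\hat I$ of order $r$ satisfies
\[
\prob\big(|\hat I-\E_f[g]|>\epsilon\big)\le1/4
\]
in every dimension, whenever Assumptions~\ref{as:gap}--\ref{as:policy} hold and $\|g\|_a\le1$.
\end{definition}

\begin{theorem}[Minimax optimality]\label{th:minimax}
Let $a,\lambda>0$, $c\ge1$ and $K\ge3a^2\lambda e^{a^2\lambda}$. There is a constant $C_\gamma$, depending only on $\gamma$, such that for all $r\ge0$ and $n\ge17c$,
\[
\frac1{C_\gamma}\sqrt{\frac cn}\,(r+1)^{-\gamma}\le e(n,r)\le C_\gamma e^K\sqrt{\frac cn}\,(r+1)^{-\gamma}.
\]
The upper bound is attained by Algorithm~\ref{alg} with $m=\lfloor r/2\rfloor$. The lower bound already holds for log-concave product targets and independent particles.
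\end{theorem}

\begin{remark}[Fitted control variates]
AISCV with control variates built from $f$, control functionals, and neural control variates trained on the values $g(X_i)$ are all schemes of order $0$. By Theorem~\ref{th:minimax}, none of them improves on the rate $\sqrt{c/n}$ uniformly in the dimension, even for analytic problems.
\end{remark}

To see where $\gamma$ comes from, replace derivatives by neighbourhoods. Let $B(x,T)$ be the Euclidean ball with centre $x$ and radius $T$.

\begin{theorem}[Local zero-variance principle]\label{th:balls}
Let $T,\lambda>0$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:gap} alone, every $g\in L^2(f)$ has a modification $\tilde g$ with
\[
\E_f[\tilde g]=\E_f[g],\qquad \Var_f(\tilde g)\le\frac{\Var_f(g)}{\cosh^2(T\sqrt\lambda)} .
\]
For every $x$ and $\epsilon>0$, the restriction of $\tilde g$ to $B(x,\epsilon)$ is determined by the restrictions of $g$ and $\nabla V$ to $B(x,T+\epsilon)$.
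\item[(ii)] There is a universal constant $C$ such that, for every $n$, some target satisfying Assumption~\ref{as:gap} has the following property. Any randomized algorithm that knows $f$ and observes $g$ on $n$ adaptively chosen balls of radius $T$ makes, for some $g$ with $|g|\le1$, an error larger than $e^{-T\sqrt\lambda}/(C\sqrt n)$ with probability larger than $1/4$.
\end{enumerate}
\end{theorem}

\begin{remark}[Understanding $\gamma$]
The radius $T$ does not grow with $d$, although particles are typically at distance of order $\sqrt d$ from each other. Theorems~\ref{th:minimax} and~\ref{th:balls} give the same rate for $T=(2a/\pi)\log r$. Informally, this is how far $r$ derivatives at one point allow a function to be continued along a strip of half-width $a$.
\end{remark}

\section{Practical considerations}\label{sec:practical}

\subsection{Evaluating the control variates}

Computing $\cL^mg$ exactly involves iterated Laplacians and may take $d^{O(m)}$ operations. This dependence on $d$ can also be removed, by Hutchinson's trace estimator \cite{Hutchinson89}. For $\xi\in\reals^d$, put
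\[
\cL_\xi u=\xi^\top\nabla^2u\,\xi-\nabla V^\top\nabla u .
\]
Let $\xi_1,\dots,\xi_m$ be independent standard Gaussian vectors and $\hat h_j=\cL_{\xi_j}\cdots\cL_{\xi_1}g$. Let $\hat g_m$ be the average of $M$ independent copies of $g-\sum_j\beta_j\hat h_j$.

\begin{proposition}[Randomized evaluation]\label{prop:random}
Suppose that Assumptions~\ref{as:gap} and~\ref{as:analytic} hold and that $M\ge4\cdot9^\gamma\cdot48^{2m}$. Then $\E[\hat g_m(x)]=g_m(x)$ for all $x$, and $\Var(\hat g_m(X))\le2\tau_m^2$ for an independent $X\sim f$. With fresh Gaussian vectors at each particle, the error bound of Theorem~\ref{th:upper} holds with $\sqrt2\,\tau_m$ in place of $\tau_m$.
\end{proposition}

Suppose that $g$ and $V$ are given by programs with at most $N_{\rm op}\ge d$ elementary operations. Taking a gradient or a directional derivative multiplies the length of a program by a bounded factor \cite{GW08}, and $\cL_\xi$ involves a bounded number of these. So $\hat g_m(x)$ costs $9^\gamma e^{O(m)}N_{\rm op}$ operations. The number of particles, the number of control variates and the overhead per particle are then all controlled by $(a,\lambda,K,c,\|g\|_a)$ and the desired accuracy. The numerical constants have not been optimized.

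\subsection{Bayesian inference}\label{sec:bayes}

Generalized linear models and many Markov random fields have potentials of the form
\begin{equation}\label{eq:ridge}
V(x)=\tfrac12x^\top Px+u^\top x+\sum_{i=1}^N\psi_i(z_i^\top x),
\end{equation}
with $P$ symmetric. Let $Z$ be the matrix with rows $z_i^\top$.

\begin{proposition}[Sums of ridge functions]\label{prop:ridge}
Suppose that $|z_i|\le\rho$ and that each $\psi_i''$ extends to a holomorphic function bounded by $H$ on $\{|\im t|<b\}$. Then \eqref{eq:ridge} satisfies the first part of Assumption~\ref{as:analytic} with
\[
a=b/\rho,\qquad K=a^2\big(\tfrac12\|P\|_{\rm op}+H\|Z\|_{\rm op}^2\big).
\]
\end{proposition}

\textbf{Bayesian logistic regression.}
Take the prior $\mathcal N(0,\sigma^2I_d)$. Strong convexity of $V$ gives $\lambda=\sigma^{-2}$. Here $\psi_i''(t)=1/(4\cosh^2(t/2))$, so any $b<\pi$ is allowed, with $H=1/(4\cos^2(b/2))$. Every exponent $\gamma<2/(\sigma\rho)$ is therefore attained.

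For instance, let $\sigma=\rho=1$ and $b=\pi/2$. Then $\gamma=1$ and $F_m(1)=m+1$. For $g(x)=v^\top x$ with $|v|=1$, we have $\|g\|_a\le1+\pi/2$, and so
\[
\Var_f(g_m)^{1/2}\le\frac{(1+\pi/2)\exp\big(\frac14+\frac{\pi^2}8(1+\|Z\|_{\rm op}^2)\big)}{m+1}.
\]
For independent rows uniform on the sphere, $\|Z\|_{\rm op}$ stays bounded with high probability when $N$ and $d$ grow proportionally.

\textbf{Gaussian mixtures.}
Let $f$ be the product of $d$ copies of $\frac12\mathcal N(\mu,1)+\frac12\mathcal N(-\mu,1)$, in any orthonormal basis. For $\mu>1$ it has $2^d$ modes. Its spectral gap is that of one factor, and Proposition~\ref{prop:ridge} applies with $\psi_i(t)=-\log\cosh(\mu t)$ and any $b<\pi/(2\mu)$. Again, $a$, $\lambda$ and $K$ do not depend on $d$.

\section{Discussion}\label{sec:discussion}

For analytic problems with a spectral gap, the benefit of control variates need not fade with the dimension. The best possible error is a product of two factors: $\sqrt{c/n}$ comes from the sampler, and $(r+1)^{-\gamma}$ from the local information at each particle. Iterating the Stein operator attains it.

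There are three limitations. First, the constant $c$ of a given sampler may itself grow with $d$, and Theorem~\ref{th:minimax} shows that post-processing cannot repair this in general. Second, our bound on the overhead is exponential in $m$. The method is thus meant for settings where effective particles cost much more than derivatives, and we report no experiments. Third, the coefficients require lower bounds on $a$ and $\lambda$. The population least-squares coefficients of \cite{LPZS22} for $h_1,\dots,h_m$ do not, and their residual variance is at most $\tau_m^2$, but we have no dimension-free bound for the fitted version. It also remains open whether the lower bound of Theorem~\ref{th:minimax} persists when the algorithm may choose the particles freely, as it does in Theorem~\ref{th:balls}.

\appendix

\section{Auxiliary results}

\subsection{Lemmas for the upper bound}

Let $\mathcal S$ be the space of smooth functions $u$ with $\|\nabla^ku\|<\infty$ for all $k\ge0$. Introduce the formal power series
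\[
[u](s)=\sum_{k\ge0}\|\nabla^ku\|\frac{s^k}{k!},\qquad
A(s)=\frac12\Big(\sqrt{K_2}\,s+\sum_{j\ge2}K_j\frac{s^j}{j!}\Big).
\]
Write $U\ll W$ if every coefficient of $U$ is at most the corresponding coefficient of $W$. The operator
\[
DU=U'+A'U=e^{-A}(e^AU)'
\]
preserves this order. The first lemma compares $\cL$ with the one-dimensional operator $D^2$.

\begin{lemma}[Growth of the iterates]\label{lem:growth}
Under Assumption~\ref{as:analytic}, every $u\in\mathcal S$ lies in the domain of $\cL$ and satisfies $\cL u\in\mathcal S$, $\E_f[\cL u]=0$ and $[\cL u]\ll D^2[u]$. With $\bar g=g-\E_f[g]$,
\begin{equation}\label{eq:cosh}
\sum_{j\ge0}\frac{a^{2j}}{(2j)!}\|\cL^j\bar g\|\le\sum_{j\ge0}\frac{a^{2j}}{(2j)!}\big(D^{2j}[\bar g]\big)(0)\le e^{K+1/4}\|g\|_a .
\end{equation}
\end{lemma}

\begin{proof}
For $u\in C_c^\infty$, identity \eqref{eq:bochner} gives
\begin{equation}\label{eq:Lbound}
\|\cL u\|^2\le\|\nabla^2u\|^2+K_2\|\nabla u\|^2 .
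\end{equation}
Let $u\in\mathcal S$ and $u_R=\chi(\cdot/R)u$, where $\chi\in C_c^\infty$ equals $1$ near the origin. As $R\to\infty$, $u_R$ and its first two derivatives converge in $L^2(f)$. By \eqref{eq:Lbound}, $\cL u_R$ is Cauchy in $L^2(f)$, and it converges pointwise to $\cL u$. Hence $u$ lies in the domain, $\E_f[\cL u]=0$, and \eqref{eq:Lbound} holds for $u$.

For indices $i_1,\dots,i_k$ and $J\subset\{1,\dots,k\}$, write $\partial_J=\prod_{l\in J}\partial_{i_l}$. Leibniz's rule gives
\[
\partial_{i_1}\cdots\partial_{i_k}\cL u=\cL\,\partial_{i_1}\cdots\partial_{i_k}u-\sum_{J\ne\emptyset}(\partial_J\nabla V)^\top(\partial_{J^c}\nabla u).
\]
Consider a set $J$ with $j$ elements. Fix the point $x$ and the indices outside $J$, and apply the definition of $K_{j+1}$ to the vector $v=\partial_{J^c}\nabla u(x)$. Summing squares over the remaining indices shows that this term has Euclidean norm at most $K_{j+1}|\nabla^{k-j+1}u(x)|$. Applying \eqref{eq:Lbound} to each entry of $\nabla^ku$, we obtain
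\[
\|\nabla^k\cL u\|\le\|\nabla^{k+2}u\|+\sqrt{K_2}\,\|\nabla^{k+1}u\|+\sum_{j=1}^k\binom kjK_{j+1}\|\nabla^{k-j+1}u\| .
\]
Thus $\cL u\in\mathcal S$ and $[\cL u]\ll[u]''+2A'[u]'$. The series $A$ has nonnegative coefficients and
\[
D^2U=U''+2A'U'+(A''+A'^2)U,
\]
so $[\cL u]\ll D^2[u]$.

By induction, $\|\cL^j\bar g\|\le(D^{2j}[\bar g])(0)=(e^A[\bar g])^{(2j)}(0)$. The middle sum in \eqref{eq:cosh} is therefore the even part of the series $e^A[\bar g]$ at $s=a$, which is at most $e^{A(a)}\|g\|_a$. Finally, $K_2a^2\le2K$ gives $A(a)\le(\sqrt{2K}+K)/2\le K+1/4$.
\end{proof}

\begin{lemma}[The polynomials $F_m$]\label{lem:poly}
The coefficients of $F_m$ are nonnegative and $F_m(0)=1$. Moreover:
\begin{enumerate}
\item[(i)] $|F_m(-\omega^2)|\le\cosh(\pi\omega/2)$ for real $\omega$;
\item[(ii)] $F_m(y^2)\le4^m3^y$ for $y\ge0$;
\item[(iii)] for fixed $\gamma>0$, $F_m(\gamma^2)\sim(4m)^\gamma/(2\Gamma(\gamma+2))$ as $m\to\infty$.
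\end{enumerate}
\end{lemma}

\begin{proof}
The first statement follows from the recursion for $M_k$. The even part of \eqref{eq:ML} is
\begin{equation}\label{eq:even}
\sum_{j\ge0}M_{2j}(y)s^{2j}=\cosh\Big(y\log\frac{1+s}{1-s}\Big).
\end{equation}
For $|s|<1$, the logarithm has imaginary part in $(-\pi/2,\pi/2)$. For $y=i\omega$, the right-hand side is thus a holomorphic function of $z=s^2$ on the unit disc, bounded by $\cosh(\pi\omega/2)$. The number $F_m(-\omega^2)$ is a Fej\'er mean of its Taylor series at $z=1$. The Fej\'er kernel is a probability density, which proves (i).

Taking $s=1/2$ in \eqref{eq:even} gives $\sum_{j\le m}M_{2j}(y)\le4^m\cosh(y\log3)$, and (ii) follows.

For (iii), take $y=\gamma$ in \eqref{eq:ML}. The generating function is holomorphic outside $(-\infty,-1]\cup[1,\infty)$. It is equivalent to $2^\gamma(1-s)^{-\gamma}$ at $1$ and is $O(|1+s|^\gamma)$ at $-1$. Singularity analysis \cite[Chapter VI]{FS09} yields $M_k(\gamma)\sim2^\gamma k^{\gamma-1}/\Gamma(\gamma)$. Insert this in \eqref{eq:F} and use $\int_0^1(1-x)x^{\gamma-1}dx=1/(\gamma(\gamma+1))$.
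\end{proof}

\subsection{Lemmas for the lower bounds}

The hard targets are products of a density whose tails are as heavy as its spectral gap allows.

\begin{lemma}[A hard target]\label{lem:target}
Let $\nu\propto e^{-\psi}$ be the density on $\reals$ with $\psi'=2\erf$. Then $\nu(x)e^{2|x|}$ is bounded above and below by positive constants. For every $d$ and $a>0$, the product $\nu^{\otimes d}$ satisfies Assumption~\ref{as:gap} with $\lambda=1$ and the first part of Assumption~\ref{as:analytic} with $K=3a^2e^{a^2}$.
\end{lemma}

\begin{proof}
The first claim holds because $1-\erf$ is integrable on $(0,\infty)$. Since $\psi''(x)=4\pi^{-1/2}e^{-x^2}$, the value of $K$ follows from Proposition~\ref{prop:ridge} with $Z=I_d$ and $b=a$.

Comparing the Gaussian measure of a square with that of its inscribed disc gives $\erf(x)^2\ge1-e^{-x^2}$. Hence $\psi'^2/4+\psi''/2\ge1$. For $u\in C_c^\infty(\reals)$ and $\phi=u'\sqrt\nu$, identity \eqref{eq:bochner} and an integration by parts give
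\[
\|\cL u\|^2=\int\Big(\phi'^2+\Big(\frac{\psi'^2}4+\frac{\psi''}2\Big)\phi^2\Big)dx\ge\|u'\|^2=\E_\nu[u(-\cL u)] .
\]
So the spectrum of $-\cL$ avoids $(0,1)$. The Poincar\'e inequality then passes to the product.
\end{proof}

The next lemma says that derivatives taken close to $-1$ reveal very little about the function $(1+t)^{6p}$. For $\eta(t)=\sum_k\eta_kt^k$, put $\|\eta\|_*^2=\sum_k(k+1)^6|\eta_k|^2$.

\begin{lemma}[Small interpolants]\label{lem:interp}
Let $p\ge1$ be an integer, $t_1,\dots,t_n\in(-1,1)$ and $S=(r+1)\sum_i(1+t_i)$. There is a power series $\eta$ with real coefficients whose derivatives of orders $0,\dots,r$ at each $t_i$ equal those of $(1+t)^{6p}$, and such that
\[
\|\eta\|_*\le C_p\min(1,S)^p,
\]
where $C_p$ depends only on $p$.
\end{lemma}

\begin{proof}
If $S>1$, take $\eta=(1+t)^{6p}$. Otherwise every $t_i$ is nonpositive. Put
\[
b_i(t)=\frac{t-t_i}{1-t_it},\qquad b=\prod_{i=1}^nb_i^{r+1},\qquad\chi=(1+t)^6(1-b),\qquad\eta=\chi^p .
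\]
These functions are holomorphic near the closed unit disc. The difference $\eta-(1+t)^{6p}$ is a multiple of $b$, so the interpolation conditions hold.

Let $|t|=1$ and $t\ne-1$. Then $|b_i(t)|=1$ and $|1-t_it|=|t-t_i|\ge|1+t|/2$, because $|t-t_i|\ge1+t_i$. We have
\[
1-b_i(t)=\frac{(1+t_i)(1-t)}{1-t_it},\qquad b_i^{(l)}(t)=\frac{l!\,t_i^{l-1}(1-t_i^2)}{(1-t_it)^{l+1}}\quad(l\ge1).
\]
The first formula gives $|1-b(t)|\le4S/|1+t|$. The second gives $|b_i^{(l)}(t)|\le C(1+t_i)|1+t|^{-2l}$ for $l=1,2,3$. By Leibniz's rule for the $n(r+1)$ factors of $b$,
\[
|b^{(l)}(t)|\le C(S+S^2+S^3)|1+t|^{-2l}\le3CS|1+t|^{-2l},\qquad l=1,2,3 .
\]
The factor $(1+t)^6$ absorbs these singularities, so $\chi$ and its first three derivatives are $O(S)$ on the unit circle. Hence $\eta$ and its first three derivatives are at most $C_pS^p$ there. Parseval's identity concludes the proof.
\end{proof}

\section{Proofs of the main results}

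\subsection{Proof of Theorem~\ref{th:upper}}

\paragraph{Step 1: The residual variance.}
The claims on $h_j$ follow from Lemma~\ref{lem:growth}. Put $P_m(x)=F_m\big((2a/\pi)^2(\lambda-x)\big)/F_m(\gamma^2)$. Then $P_m(0)=1$ and $g_m-\E_f[g]=P_m(-\cL)\bar g$. For $x\ge\lambda$, Lemma~\ref{lem:poly}(i) gives
\[
F_m(\gamma^2)\,|P_m(x)|\le\cosh\big(a\sqrt{x-\lambda}\big)\le\sum_{j\ge0}\frac{a^{2j}x^j}{(2j)!}.
\]
By Assumption~\ref{as:gap}, the spectral measure of $\bar g$ for $-\cL$ is carried by $[\lambda,\infty)$. Take $L^2$ norms with respect to this measure. Minkowski's inequality and \eqref{eq:cosh} give
\[
F_m(\gamma^2)\,\|P_m(-\cL)\bar g\|\le\sum_{j\ge0}\frac{a^{2j}}{(2j)!}\|\cL^j\bar g\|\le e^{K+1/4}\|g\|_a .
\]
The bound in terms of $(m+1)^{-\gamma}$ follows from Lemma~\ref{lem:poly}(iii) and $F_m(\gamma^2)\ge1$.

\paragraph{Step 2: The weighted average.}
Let $\varepsilon=g_m-\E_f[g]$. The variables $w_i\varepsilon(X_i)$ are martingale increments, with conditional variance at most $c\tau_m^2$. By Chebyshev's inequality, $|\sum_iw_i\varepsilon(X_i)|\le\tau_m\sqrt{2cn/\delta}$ with probability at least $1-\delta/2$.

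Each $w_i$ is nonnegative, with conditional mean $1$ and conditional second moment at most $c$. Hence $\E[e^{-sw_i}\mid\mathcal F_{i-1}]\le e^{-s+cs^2/2}$ for $s>0$. With $s=1/(2c)$, Markov's inequality gives
\[
\prob\Big(\sum_iw_i\le n/2\Big)\le e^{-n/(8c)}\le\delta/2 .
\]
The error equals $\sum_iw_i\varepsilon(X_i)/\sum_iw_i$, so the result follows. \qed

\subsection{Proof of Theorem~\ref{th:minimax}}

The upper bound is Theorem~\ref{th:upper} with $\delta=1/4$ and $m=\lfloor r/2\rfloor$, since $8\log8<17$.

For the lower bound, the change of variables $x\mapsto\sqrt\lambda\,x$ replaces $(a,\lambda)$ by $(a\sqrt\lambda,1)$ and preserves $K$, $\gamma$ and $\|g\|_a$. So we may assume $\lambda=1$ and $a=\pi\gamma/2$. Below, $C,C_1,C_2,\dots$ depend only on $\gamma$. We fix $n$, $r$ and $c$, and let $d$ tend to infinity.

\paragraph{Step 1: A random integrand.}
Take the target $f=\nu^{\otimes d}$ of Lemma~\ref{lem:target} and the constant policy
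\[
q_i=c^{-1}f+(1-c^{-1})\mathbf 1_{[-1,0]^d}.
\]
Put $R=\frac12\log d$ and $t(x)=\tanh\big((x-R)/(2\gamma)\big)$. Let $p=\lfloor2\gamma\rfloor+1$, and let $\theta\in(0,1]$ be chosen later. With independent standard Gaussian variables $G_{jk}$, also independent of the particles, define
\[
\zeta_j(t)=\pm\theta(1+t)^{6p}+\sum_{k\ge0}\frac{G_{jk}\,t^k}{(k+1)^3}=:\sum_{k\ge0}\zeta_{jk}t^k,
\qquad
g(x)=\sum_{j=1}^de^{-(x_j-R)^2}\zeta_j(t(x_j)).
\]
The sign is the same for all $j$, and its two values are the two hypotheses to be tested. Almost surely, $g$ is smooth.

\paragraph{Step 2: Its norm and its integral.}
Let $\varphi_k(x)=e^{-(x-R)^2}t(x)^k$. The function $t$ is holomorphic on $\{|\im z|<2a\}$ and bounded by $1$ on $\{|\im z|\le a\}$. Its derivative is bounded on $\{|\im z|\le3a/2\}$. Hence $|t(z)|^k\le C$ whenever $|\im z|\le a_k:=a(1+\frac1{2(k+1)})$. Cauchy's estimate on discs of radius $a_k$ gives, for real $x$,
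\[
\frac{a^l}{l!}|\varphi_k^{(l)}(x)|\le C\Big(\frac a{a_k}\Big)^le^{-(x-R)^2/2}.
\]
By Lemma~\ref{lem:target}, $\int e^{-(x-R)^2}\nu(x)\,dx\le Ce^{-2R}=C/d$. Therefore
\[
\sum_{l\ge0}\frac{a^l}{l!}\|\varphi_k^{(l)}\|_{L^2(\nu)}\le\frac{C(k+1)}{\sqrt d}.
\]
For a sum of functions of distinct coordinates, the variances add, and so do the squared norms of the derivatives of each positive order. The triangle inequality in $k$ then gives
\[
\|g\|_a\le C\sum_{k\ge0}(k+1)\Big(\frac1d\sum_{j=1}^d\zeta_{jk}^2\Big)^{1/2}.
\]
The right-hand side has bounded expectation. So $\|g\|_a\le C_1$ with probability at least $0.95$.

The integral $\E_f[g]$ is a Gaussian variable. Its variance is $d\sum_k(k+1)^{-6}\E_\nu[\varphi_k]^2\le C/d$. Its mean is $\pm\theta$ times
\[
d\int e^{-(x-R)^2}(1+t(x))^{6p}\nu(x)\,dx\ge\frac de\int_R^{R+1}\nu(x)\,dx\ge\frac2{C_2}.
\]
For large $d$, it follows that $\pm\E_f[g]\ge\theta/C_2$ with probability at least $0.95$.

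\paragraph{Step 3: The information in the derivatives.}
Let $X_{ij}$ be coordinate $j$ of particle $i$, and condition on the particles. The observed derivatives of $g$ are functions of the vectors
\[
O_j=\big(\zeta_j^{(l)}(t(X_{ij}))\big)_{i\le n,\ 0\le l\le r},\qquad j=1,\dots,d,
\]
which are independent under each hypothesis. Put $S_j=(r+1)\sum_i(1+t(X_{ij}))$, and let $\eta_j$ be given by Lemma~\ref{lem:interp} for the points $t(X_{ij})$. Replacing $(1+t)^{6p}$ by $\eta_j$ in the definition of $\zeta_j$ does not change $O_j$. After this replacement, the two laws of the Gaussian sequence $(\zeta_{jk})_k$ have Kullback--Leibler divergence $2\theta^2\|\eta_j\|_*^2$. By data processing, and after averaging over the particles, the divergence $\mathcal D$ between the two laws of all the observations satisfies
\begin{equation}\label{eq:KL}
\mathcal D\le C\theta^2\,d\,\E\big[\min(1,S_1)^{2p}\big].
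\end{equation}

Write $S_1=\sum_iY_i$, where the variables
\[
Y_i=(r+1)(1+t(X_{i1}))\le2(r+1)e^{(X_{i1}-R)/\gamma}
\]
are independent. For $x\ge0$, we have $\prob(X_{i1}>x)\le Cc^{-1}e^{-2x}$. Hence
\[
\prob(Y_i>y)\le\frac C{cd}\Big(\frac{r+1}y\Big)^{2\gamma}\qquad\text{for }y\ge y_0:=2(r+1)d^{-1/(2\gamma)}.
\]
If $S_1>y$, then one of the $Y_i$ exceeds $y/2$ or two of them exceed $y/(2n)$. So, for $y\ge2ny_0$,
\[
\prob(S_1>y)\le\frac{Cn(r+1)^{2\gamma}}{cd}\,y^{-2\gamma}+\frac{C'}{d^2}\,y^{-4\gamma},
\]
where $C'$ depends on $n$, $r$ and $\gamma$ but not on $d$. Integrate against $2p\,y^{2p-1}dy$ on $(0,1)$. Both terms are integrable because $p>2\gamma$. The range $y<2ny_0$ contributes at most $(2ny_0)^{2p}=O(d^{-2})$. With \eqref{eq:KL}, this gives
\[
\limsup_{d\to\infty}\mathcal D\le C_3\,\theta^2\,\frac nc\,(r+1)^{2\gamma}.
\]

\paragraph{Step 4: End of the proof.}
Choose $\theta=C_4^{-1}\sqrt{c/n}\,(r+1)^{-\gamma}$, with $C_4\ge1$ so large that $\mathcal D\le1/50$ for large $d$. By Pinsker's inequality, the two laws of the observations are within $0.1$ in total variation.

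Suppose that some scheme of order $r$ achieves an error $\epsilon<\theta/(C_1C_2)$, and apply it to $g/C_1$. By Step~2, the sign of its output identifies the hypothesis with probability at least $0.75-0.05-0.05=0.65$ in both cases. The total variation distance would then be at least $0.3$, a contradiction. Hence $e(n,r)\ge\theta/(C_1C_2)$. \qed

\subsection{Proof of Theorem~\ref{th:balls}}

\paragraph{Part (i).}
The function $x\mapsto\cos(t\sqrt{x-\lambda})$ is entire. It equals $\cosh(t\sqrt\lambda)$ at $0$ and is bounded by $1$ on $[\lambda,\infty)$. Define
\[
u(t,\cdot)=\cos\big(t\sqrt{-\cL-\lambda}\big)g,\qquad\tilde g=\frac{u(T,\cdot)}{\cosh(T\sqrt\lambda)} .
\]
The spectral theorem gives the claims on the mean and the variance.

If $g\in C_c^\infty$, then $u$ is a smooth solution of
\[
\partial_t^2u=\Delta u-\nabla V^\top\nabla u+\lambda u,\qquad u(0,\cdot)=g,\qquad\partial_tu(0,\cdot)=0 .
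\]
This is a wave equation with speed $1$. By the classical uniqueness theorem on backward light cones, $u(T,\cdot)$ on $B(x,\epsilon)$ is determined by $g$ and $\nabla V$ on $B(x,T+\epsilon)$. The general case follows because $g\mapsto\tilde g$ is bounded on $L^2(f)$, and two integrands that agree on a ball have $C_c^\infty$ approximations that agree on any smaller concentric ball.

\paragraph{Part (ii).}
By scaling, assume $\lambda=1$. Take $f=\nu^{\otimes d}$ and $R=\frac12\log d$, with $d$ large. By Lemma~\ref{lem:target}, the probability that exactly one coordinate exceeds $R$ is at least a universal constant $2c_0>0$. The expected number of coordinates above $R-T-1$ is at most $Ce^{2T}$. Put $J=Ce^{2T}/c_0$.

Let $A_j$ be the set of points whose only coordinate above $R$ is the $j$th, and which have at most $J$ coordinates above $R-T-1$. These sets are disjoint and have equal mass. By Markov's inequality, their union has mass at least $c_0$.

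A ball $B(y,T)$ meets at most $J+T^2$ of them. Indeed, it can meet $A_j$ only if $y_j>R-T$. If it contains a point $x$ of their union, then every such $j$ has $x_j>R-T-1$ or $|x_j-y_j|>1$. There are at most $J$ indices of the first kind and at most $T^2$ of the second.

Let $g=\sum_js_j\mathbf 1_{A_j}$, where the $s_j$ are independent signs with common mean $\pm\theta$ and $\theta\le1/2$. The algorithm reads at most $n(J+T^2)\le C'ne^{2T}$ signs. By the chain rule, the Kullback--Leibler divergence between the two laws of its observations is at most $C''\theta^2ne^{2T}$. Take $\theta$ to be a small multiple of $e^{-T}/\sqrt n$, so that the total variation distance is at most $0.1$. For large $d$, we have $\pm\E_f[g]\ge c_0\theta/2$ with probability at least $0.95$. An algorithm with error at most $c_0\theta/4$ with probability $3/4$ for every $g$ would identify the hypothesis with probability $0.7$ in both cases, which is impossible. \qed

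\subsection{Proof of Proposition~\ref{prop:random}}

Since $\E[\xi\xi^\top]=I_d$ and the $\xi_j$ are independent, $\E[\hat h_j(x)]=h_j(x)$. In this proof, $\|\cdot\|$ and $[\cdot]$ include the expectation over the Gaussian vectors. For a symmetric matrix $B$, the variable $\xi^\top B\xi$ has variance $2|B|^2$. So, if $u$ is independent of $\xi$,
\[
\|\nabla^k(\cL_\xi u-\cL u)\|=\sqrt2\,\|\nabla^{k+2}u\| .
\]
Lemma~\ref{lem:growth} and Minkowski's inequality give $[\cL_\xi u]\ll D^2[u]+\sqrt2\,[u]''\ll3D^2[u]$. By induction and \eqref{eq:cosh},
\[
\|\hat h_j\|\le3^j(2j)!\,a^{-2j}e^{K+1/4}\|g\|_a .
\]
The Taylor coefficients of $F_m$ at $\gamma^2$ are nonnegative. By Lemma~\ref{lem:poly}(ii),
\[
\frac{F_m^{(j)}(\gamma^2)}{j!}\le\frac{F_m(\gamma^2+4j^2)}{(4j^2)^j}\le\frac{4^m3^{\gamma+2j}}{(2j)!}.
\]
Now $|\beta_j|=(2a/\pi)^{2j}F_m^{(j)}(\gamma^2)/(j!\,F_m(\gamma^2))$ and $36/\pi^2<4$. Therefore
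\[
\sum_{j=1}^m|\beta_j|\,\|\hat h_j\|\le\tau_m\,3^\gamma4^m\sum_{j=1}^m12^j\le2\cdot3^\gamma48^m\,\tau_m .
\]
By the law of total variance, $\Var(\hat g_m(X))\le\tau_m^2+4\cdot9^\gamma48^{2m}\tau_m^2/M\le2\tau_m^2$. Step~2 in the proof of Theorem~\ref{th:upper} uses only the mean and the variance of the residual, so it applies unchanged. \qed

\subsection{Proof of Proposition~\ref{prop:ridge}}

The quadratic part of $V$ contributes at most $\|P\|_{\rm op}$ to $K_2$ and nothing to the other $K_j$. For $j\ge2$ and $|v|=1$, the sum of ridge functions contributes to $\nabla^{j-1}(v^\top\nabla V)(x)$ the array
\[
\sum_{i=1}^Ny_i\,z_i^{\otimes(j-1)},\qquad y_i=\psi_i^{(j)}(z_i^\top x)\,z_i^\top v .
\]
Its squared norm is $y^\top Wy$, where $W_{il}=(z_i^\top z_l)^{j-1}$. For positive semidefinite matrices, Schur's inequality bounds the operator norm of an entrywise product by the operator norm of one factor times the largest diagonal entry of the other. Hence $\|W\|_{\rm op}\le\|Z\|_{\rm op}^2\rho^{2(j-2)}$. Cauchy's estimate gives $|y|\le H(j-2)!\,b^{2-j}\|Z\|_{\rm op}$. The contribution to $K_j$ is thus at most $H\|Z\|_{\rm op}^2(j-2)!\,a^{2-j}$. Multiply by $a^j/j!$ and use $\sum_{j\ge2}1/(j(j-1))=1$. \qed

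\end{document}
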